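# Short Proofs of Identifiability for Running Costs in Mean Field Control and Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Qian and Zhang identified analytic running costs in two transport equations on the Wasserstein space over the torus by recovering Taylor coefficients one order at a time. We give short proofs that use neither analyticity nor induction. For their dynamic programming equation, whose drift is a fixed gradient, the initial value function determines any continuous time-independent running cost. For monotone mean field games with a given strictly convex Hamiltonian, we consider two local running costs that are $C^1$ in the density and share a static solution. They coincide if, for one terminal cost and all regular positive initial densities, they produce the same initial value and terminal density. The first proof rests on convergence to equilibrium and the second on conservation of energy. We also reprove the companion theorems on quadratic Hamiltonians and on lateral boundary data, in which the terminal cost is varied.

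## 1. Introduction

Mean field games (MFGs), which originate with Lasry and Lions [3] and with Huang, Malhamé and Caines [4], describe equilibria of large populations of optimizing agents. The value function of such a game depends on the population distribution and solves the Master Equation, a transport equation on the space of probability measures. Mean field control leads to a dynamic programming equation (DPE) on the same space. The forward theory is well developed; see [5].

The inverse problem asks whether observations of the value function determine the costs. For MFG systems it has been studied through higher-order linearization by Liu, Mou and Zhang [6], Ren, Soedjak, Wang and Zhai [7], and Liu, Lo and Zhang [8]; see also the survey [9].

Liu, Qian and Zhang [1] posed the problem on the Wasserstein space. Their central results identify an analytic running cost in the DPE [1, Theorem 4.10] and in the Master Equation [1, Theorem 5.10]. They develop a Taylor calculus for functions of measures and solve one linear inverse problem at each order. The revised version [2] keeps this scheme. For the game, it isolates the Taylor coefficients by constructing oscillatory solutions of the linearized system, with a remainder estimate.

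We show that the scheme can be bypassed.

1. For the DPE, identifiability follows in a few lines, and the cost need only be continuous (Theorem 4.1).
2. For the game, one conserved quantity replaces the whole hierarchy of linearized problems. The local cost need only be $C^1$ in the density, the Hamiltonian need not be quadratic, and a single terminal cost suffices (Theorem 5.4).
3. For completeness, we prove the other two uniqueness theorems of [1], namely Theorems 5.12 and 6.4 there (Theorems 5.5 and 6.1 here).

No result of [1] or [2] is used. Section 2 describes the results and the ideas, and Section 3 collects elementary tools. Sections 4, 5 and 6 treat the DPE, the game on the torus and the boundary problem.

## 2. Main results and technical ideas

### 2.1. Statement of the results

Let $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. Let $\mathcal P(\mathbb T^n)$ be the set of probability measures with the Wasserstein topology, which is that of weak convergence. Fix a horizon $T>0$ and a terminal cost $G$. The unknown is a time-independent running cost $F$. The measurements are those of [1]:

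$$
\text{DPE:}\quad m_0\longmapsto U(0,m_0),
\qquad\qquad
\text{MFG:}\quad m_0\longmapsto \big(U(0,\cdot,m_0),\,m(T)\big).
$$

Here $U$ is the value function and $m(T)$ is the terminal density of the equilibrium starting from $m_0$.

Theorem 4.1 says that the first measurement determines a continuous $F$. Theorem 5.4 says that, under the convexity, regularity and monotonicity hypotheses of Section 5.1, the second distinguishes any two local costs with a common static solution. Only inputs of unit mass are used.

### 2.2. Technical ideas and their sources

For the DPE, equal data force $F_1-F_2$ to have zero integral over every time interval of length $T$ along a Fokker–Planck trajectory. It is therefore periodic along the trajectory. Since the trajectory converges, it vanishes.

For the game, a local cost makes the MFG system Hamiltonian. The resulting conserved energy is known; Cardaliaguet, Lasry, Lions and Porretta [10] used it to study long-time behavior. We subtract the energies of two games with equal data and obtain

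$$
J(m_0)=J(m(T)),\qquad J(m)=\int\Psi(x,m(x))\,dx,\qquad \partial_z\Psi=F_1-F_2 .
$$

Diffusion erases rapid oscillations of $m_0$ before time $T$, so $J$ cannot detect them. This forces $\Psi(x,\cdot)$ to be affine.

That last implication is a classical weak convergence argument; see [11]. Oscillating initial densities are also used in [2], but here no asymptotic expansion of the solutions is needed. Our forward lemma is an inverse function argument of the kind used for stable MFG solutions [12, 13]. Section 6 follows a strategy of [1, 2], and we claim no new idea there.

## 3. Elementary tools

Fix $\alpha\in(0,1)$ and put $Q=[0,T]\times\mathbb T^n$. We use three standard facts about linear parabolic equations [14, 15].

- **(P1)** One has $\|\nabla e^{t\Delta}h\|_\infty\le Ct^{-1/2}\|h\|_\infty$. The function $\int_0^te^{(t-s)\Delta}\varphi(s)\,ds$ and its gradient have $C^{\alpha/2,\alpha}(Q)$ norms at most $C\|\varphi\|_\infty$.
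- **(P2)** A linear heat equation with lower-order coefficients and source in $C^{\alpha/2,\alpha}(Q)$, and with initial value in $C^{2+\alpha}$, has a unique solution. It lies in $C^{1+\alpha/2,2+\alpha}(Q)$ and satisfies the Schauder estimate.
- **(P3)** For $b\in C^{1+\alpha}(\mathbb T^n;\mathbb R^n)$, let $P_t$ be the Markov semigroup generated by $\Delta-b\cdot\nabla$. Then $P_1$ has a continuous positive kernel and is bounded from $C$ to $C^1$. The function $m(t)=P_t^*m_0$ solves $\partial_tm=\Delta m+\operatorname{div}(mb)$.

The next two lemmas are classical. The second is Doeblin's argument.

**Lemma 3.1.** *Let $q\in C([0,\infty))$ have a finite limit at infinity. If $\int_s^{s+T}q(t)\,dt=0$ for all $s\ge0$, then $q\equiv0$.*

*Proof.* Differentiating in $s$ shows that $q$ is $T$-periodic. A periodic function with a limit is constant, and this constant has zero integral. ∎

**Lemma 3.2.** *In (P3), let $\pi$ be an invariant probability density. As $t\to\infty$, $P_t^*m\to\pi$ in total variation, uniformly in $m\in\mathcal P(\mathbb T^n)$. Also $\|\nabla P_th\|_\infty\to0$ for every continuous $h$.*

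*Proof.* The kernel of $P_1$ is at least some $\eta\in(0,1)$. Subtracting $\eta$ from it does not change its action on measures of zero mass. Hence $P_1^*$ contracts their total variation by the factor $1-\eta$. Apply this to $m-\pi$.

Taking Dirac masses for $m$ shows that $P_th$ converges uniformly to a constant. Since $P_1:C\to C^1$ is bounded and fixes constants, $\nabla P_th\to0$. ∎

## 4. The inverse problem for the dynamic programming equation

Let $f\in C^\infty(\mathbb T^n)$. Write $\frac{\delta U}{\delta m}(t,m,y)$ for the linear functional derivative and set $D_mU=\nabla_y\frac{\delta U}{\delta m}$. The DPE of [1] is

$$
-\partial_tU-\int_{\mathbb T^n}\big(\operatorname{div}_yD_mU-\nabla f\cdot D_mU\big)\,dm(y)=F(m),
\qquad U(T,m)=G(m). \tag{4.1}
$$

A classical solution is continuous on $[0,T]\times\mathcal P(\mathbb T^n)$, is $C^1$ in $(t,m)$ for $0<t<T$ with $\frac{\delta U}{\delta m}$ of class $C^2$ in $y$, and satisfies (4.1) pointwise.

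**Theorem 4.1.** *Let $F_1,F_2$ be continuous on $\mathcal P(\mathbb T^n)$, and let $U_1,U_2$ be corresponding classical solutions of (4.1) with the same $f$ and $G$. If $U_1(0,\cdot)=U_2(0,\cdot)$, then $F_1=F_2$.*

*Proof.* Take $b=\nabla f$ in (P3), so that $\pi=e^{-f}/\int e^{-f}$ is invariant. Let $m$ be a smooth probability density. The chain rule, integration by parts and (4.1) give $\frac{d}{dt}U_j(t,P_t^*m)=-F_j(P_t^*m)$. Thus

$$
U_j(0,m)=G(P_T^*m)+\int_0^TF_j(P_t^*m)\,dt. \tag{4.2}
$$

Set $q(t)=(F_1-F_2)(P_t^*m)$. Applying (4.2) to $P_s^*m$ and subtracting gives $\int_s^{s+T}q=0$ for every $s\ge0$. By Lemma 3.2, $q(t)\to(F_1-F_2)(\pi)$. Lemma 3.1 yields $q(0)=0$, that is, $F_1(m)=F_2(m)$. Smooth densities are dense in $\mathcal P(\mathbb T^n)$, so $F_1=F_2$. ∎

This contains [1, Theorem 4.10], where the costs are analytic.

## 5. Inverse problems for the MFG Master Equation on the torus

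### 5.1. The setting and static solutions

As in [1], the measurement is defined through the characteristics of the Master Equation. That is, $U(0,x,m_0)=u(0,x)$, where

$$
\begin{cases}
-\partial_tu-\Delta u+H(x,\nabla u)=F(x,m(t)),\\
\partial_tm-\Delta m-\operatorname{div}\big(mH_p(x,\nabla u)\big)=0,\\
u(T)=G(\cdot,m(T)),\qquad m(0)=m_0 .
\end{cases}\tag{5.1}
$$

Let $\mathcal O$ be the set of positive continuous probability densities, with the supremum norm. It is open in an affine hyperplane of $C(\mathbb T^n)$. Initial densities are taken in $\mathcal A=\mathcal O\cap C^{2+\alpha}$. A *solution* is a pair in $C^{1+\alpha/2,2+\alpha}(Q)^2$ with $m(t)\in\mathcal O$ for all $t$.

We write $F(m)=F(\cdot,m)$, and call $F$ *monotone* if $\int(F(m)-F(\tilde m))(m-\tilde m)\ge0$ for all $m,\tilde m\in\mathcal O$. Throughout this section we assume:

- **(H)** $H$ and $H_p$ are $C^2$, and $H_{pp}$ is positive definite.
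- **(G)** $G\in C^1(\mathcal O;C^{2+\alpha})$ is monotone. For example, $G=g(x)\in C^{2+\alpha}$ is allowed.
- **(F)** $F$ is monotone, and either belongs to $C^1(\mathcal O;C^\alpha)$ or is *local*. Local means that $F(x,m)=F(x,m(x))$, where $F(x,z)$ and $\partial_zF(x,z)$ are continuous on $\mathbb T^n\times(0,\infty)$, and $F(\cdot,z)$ is bounded in $C^\alpha$ locally uniformly in $z$.

In both cases $F\in C^1(\mathcal O;C)$. Monotonicity gives $\int\rho\,F'(m)\rho\ge0$ whenever $\int\rho=0$, and likewise for $G$.

These hypotheses cover the classical setting of [1], after decreasing $\alpha$ if necessary. We omit two of its standing assumptions: that $H$ is globally Lipschitz, and that $F$ is Lipschitz in the Wasserstein distance. Taken literally, they would exclude the quadratic Hamiltonians and density-dependent local costs that its theorems concern.

The measurement map is

$$
\mathcal N_{F,H}(G):\ m_0\longmapsto\big(u(0),m(T)\big).
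$$

It is defined wherever (5.1) has a solution, which is unique by Lemma 5.1 below.

A *static solution* is a pair $(u^{(0)},m^{(0)})\in C^{2+\alpha}\times\mathcal A$ such that, for some constant $\gamma$,

$$
\gamma-\Delta u^{(0)}+H(x,\nabla u^{(0)})=F(m^{(0)}),\qquad
\Delta m^{(0)}+\operatorname{div}\big(m^{(0)}H_p(x,\nabla u^{(0)})\big)=0. \tag{5.2}
$$

The *quasi-static* pair $(u^{(0)}+\gamma(T-t),\,m^{(0)})$ then solves (5.1) with $G=u^{(0)}$ and $m_0=m^{(0)}$.

### 5.2. Auxiliary results

The three lemmas below concern only the forward problem. The first is the uniqueness argument of Lasry and Lions [3].

**Lemma 5.1.** *Let $(u,m)$ and $(\tilde u,\tilde m)$ solve the two differential equations in (5.1), and set $\Lambda(t)=\int(u-\tilde u)(m-\tilde m)\,dx$. If $\Lambda(T)\ge\Lambda(0)$, then $\nabla u=\nabla\tilde u$ on $Q$. In particular, (5.1) has at most one solution.*

*Proof.* Let $R(p,q)=H(x,q)-H(x,p)-H_p(x,p)\cdot(q-p)$, which is positive for $p\ne q$. Integration by parts gives

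$$
-\Lambda'=\int\Big[mR(\nabla u,\nabla\tilde u)+\tilde mR(\nabla\tilde u,\nabla u)+(F(m)-F(\tilde m))(m-\tilde m)\Big]dx .
$$

This proves the first claim. For two solutions of (5.1) we have $\Lambda(0)=0\le\Lambda(T)$, so their gradients agree. The second equation then gives $m=\tilde m$, and the first gives $u=\tilde u$. ∎

The second lemma replaces the well-posedness theory that [1] quotes from [5]. We prove it because that theory does not cover local costs.

**Lemma 5.2.** *Let $(\bar u,\bar m)$ solve (5.1) with initial density $\bar m_0$. There is $\delta>0$ such that (5.1) is solvable with initial density $m_0\in\mathcal A$ and terminal cost $G+h$, $h\in C^{2+\alpha}$, whenever $\|m_0-\bar m_0\|_\infty+\|h\|_{C^1}<\delta$. Moreover:*

*(a) If $h=0$ and such densities $m_0^k$ converge weakly to $\bar m_0$, then $m^k(T)\to\bar m(T)$ uniformly.*

*(b) The solution with data $\bar m_0$ and $G+\varepsilon h$ is differentiable at $\varepsilon=0$ in the supremum norm. Its derivative $(v,\rho)$ solves*

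$$
\begin{cases}
-\partial_tv-\Delta v+H_p\cdot\nabla v=F'(\bar m)\rho, & v(T)=G'(\bar m(T))\rho(T)+h,\\
\partial_t\rho-\Delta\rho-\operatorname{div}(\rho H_p+\bar mH_{pp}\nabla v)=0, & \rho(0)=0,
\end{cases}\tag{5.3}
$$

*with $H_p$ and $H_{pp}$ evaluated at $(x,\nabla\bar u)$, and*

$$
\int v(T)\rho(T)\,dx=-\int_Q\big(\bar m\,H_{pp}\nabla v\cdot\nabla v+\rho\,F'(\bar m)\rho\big)\,dx\,dt. \tag{5.4}
$$

*Proof.* Let $X_c$ be the set of $Z=(u,m)\in C([0,T];C^1\times C)$ with $\int m(t)=c$ for all $t$. On a small closed ball $\mathcal B\subset X_1$ centered at $\bar Z=(\bar u,\bar m)$, define $K=(K_1,K_2):\mathcal B\to X_0$ by

$$
\begin{aligned}
K_1(Z)(t)&=e^{(T-t)\Delta}G(m(T))+\int_t^Te^{(s-t)\Delta}\big[F(m)-H(\cdot,\nabla u)\big](s)\,ds,\\
K_2(Z)(t)&=\int_0^te^{(t-s)\Delta}\operatorname{div}\big[mH_p(\cdot,\nabla u)\big](s)\,ds .
\end{aligned}
$$

The integral form of the system is

$$
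Z-K(Z)=\big(e^{(T-t)\Delta}h,\ e^{t\Delta}m_0\big). \tag{5.5}
$$

Solutions of (5.5) are classical. Indeed, (P1) puts $m$ and $\nabla u$, and hence $F(m)$, in $C^{\alpha/2,\alpha}$. Then (P2) applies first to $u$ and next to $m$.

The map $K$ is $C^1$. By (P1), (P2) and the Arzelà–Ascoli theorem, $K(\mathcal B)$ is relatively compact and $K'(\bar Z)$ is a compact operator on $X_0$.

The equation $(I-K'(\bar Z))(v,\rho)=(e^{(T-t)\Delta}h,0)$ is the integral form of (5.3). Here $v$ and $\rho$ solve heat equations with sources in $L^2(0,T;H^{-1})$, so they lie in $L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$. We may therefore differentiate $\int v\rho$, which gives (5.4).

If $h=0$, monotonicity and (5.4) force $\nabla v=0$. Then (5.3) gives $\rho=0$ and $v=0$. By the Fredholm alternative, $I-K'(\bar Z)$ is invertible. After shrinking $\mathcal B$, the inverse function theorem shows that $I-K$ is injective on $\mathcal B$ and has a $C^1$ local inverse with values in $\mathcal B$. This proves solvability and (b).

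For (a), let $Z_k\in\mathcal B$ be the solutions. Any subsequence has a further subsequence along which $K(Z_k)$ converges to some $Y\in X_0$. For each $t>0$, $e^{t\Delta}m_0^k\to e^{t\Delta}\bar m_0$ uniformly. Hence

$$
Z_k(t)\to Z(t):=Y(t)+(0,e^{t\Delta}\bar m_0)\quad\text{in }C^1\times C,\qquad 0<t\le T .
$$

Since $Z$ is continuous on $[0,T]$, it belongs to $\mathcal B$. Dominated convergence gives $Y=K(Z)$. Injectivity of $I-K$ now yields $Z=\bar Z$, and (a) follows by taking $t=T$. ∎

The third lemma is conservation of energy; compare [10].

**Lemma 5.3.** *Let $F$ be local and put $\Phi(x,z)=\int_1^zF(x,s)\,ds$. Then*

$$
E_F(u,m)=\int\big[\nabla u\cdot\nabla m+mH(x,\nabla u)-\Phi(x,m)\big]\,dx
$$

*is constant in time along every solution of (5.1).*

*Proof.* The differential of $E_F$ at $(u,m)\in C^2\times C^2$, with $m>0$, is

$$
(v,\rho)\longmapsto\int(-\Delta u+H-F)\,\rho\,dx-\int\big(\Delta m+\operatorname{div}(mH_p)\big)\,v\,dx .
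$$

No derivative falls on $v$ or $\rho$. By the mean value theorem, the chain rule therefore holds along curves that are continuous in $C^2\times C^2$ and differentiable in $C\times C$. Along a solution it gives $\frac{d}{dt}E_F=\int(\partial_tu\,\partial_tm-\partial_tm\,\partial_tu)=0$. ∎

### 5.3. Recovery from time boundary data

**Theorem 5.4.** *Fix $H$ and one terminal cost $G$ satisfying (H) and (G). Let $F_1,F_2$ be local costs satisfying (F) that share a static solution $(u^{(0)},m^{(0)})$, possibly with different constants $\gamma_1,\gamma_2$. If $\mathcal N_{F_1,H}(G)$ and $\mathcal N_{F_2,H}(G)$ are defined and equal on $\mathcal A$, then*

$$
F_1=F_2\quad\text{on }\mathbb T^n\times(0,\infty).
$$

*If the costs are analytic in $z$, it suffices that the measurements be defined and equal for $m_0\in\mathcal A$ uniformly close to $m^{(0)}$.*

*Proof.* Put $\Psi(x,z)=\int_1^z(F_1-F_2)(x,s)\,ds$ and $J(m)=\int\Psi(x,m(x))\,dx$. Then $E_{F_2}(u,m)-E_{F_1}(u,m)=J(m)$.

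**Step 1: subtract the energies.** Consider the two solutions starting from $m_0$. They agree at $t=0$, because $u(0)$ is measured. They agree at $t=T$, because $m(T)$ is measured and $u(T)=G(m(T))$. Apply Lemma 5.3 to each and subtract:

$$
J(m_0)=J(m(T)). \tag{5.6}
$$

**Step 2: oscillate the initial density.** Fix $\bar m_0\in\mathcal A$ and $\phi\in C^\infty(\mathbb T^n)$. For small $|\varepsilon|$ and $k\in\mathbb N$, let

$$
m_0^k=\bar m_0+\frac{\varepsilon}{2\pi k}\,\partial_{x_1}\big(\phi\sin2\pi kx_1\big)
=\bar m_0+\varepsilon\phi\cos2\pi kx_1+O(1/k).
$$

These densities belong to $\mathcal A$, are uniformly close to $\bar m_0$, and converge weakly to $\bar m_0$. By (5.6) and Lemma 5.2(a),

$$
J(m_0^k)=J(m^k(T))\longrightarrow J(\bar m(T))=J(\bar m_0).
$$

Computing the limit of $J(m_0^k)$ by periodic averaging, we obtain

$$
\int_{\mathbb T^n}\int_0^1\Psi\big(x,\bar m_0+\varepsilon\phi\cos2\pi\theta\big)\,d\theta\,dx=J(\bar m_0).
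$$

Two derivatives at $\varepsilon=0$ give $\int\partial_z^2\Psi(x,\bar m_0)\,\phi^2\,dx=0$. Since $\phi$ is arbitrary,

$$
\partial_z(F_1-F_2)(x,\bar m_0(x))=0\quad\text{for all }x. \tag{5.7}
$$

Every point of $\mathbb T^n\times(0,\infty)$ lies on the graph of some $\bar m_0\in\mathcal A$. Hence $F_1-F_2$ does not depend on $z$.

If the data are given only near $m^{(0)}$, the same argument gives $\partial_z(F_1-F_2)(x,z)=0$ for $z$ near $m^{(0)}(x)$. Analyticity extends this to all $z$.

**Step 3: fix the constant.** Subtracting the static equations (5.2) now gives $F_1-F_2\equiv c$, where $c=\gamma_1-\gamma_2$. Let $(u_2,m_2)$ solve the second system with $m_0=m^{(0)}$. Then $(u_2+c(T-t),m_2)$ solves the first. By uniqueness, $u_1(0)=u_2(0)+cT$, so $c=0$. ∎

This contains [1, Theorem 5.10], which also assumes that the costs are power series in the density and that $H_{pp}$ is independent of $p$. For the terminal cost $G=u^{(0)}$ used there, Lemma 5.2 guarantees that both measurements are defined near $m^{(0)}$.

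We turn to the Hamiltonian, which is the subject of [1, Theorem 5.12].

**Theorem 5.5.** *For $j=1,2$, let $H_j=\frac12\kappa_j(x)|p|^2$ with $0<\kappa_j\in C^2(\mathbb T^n)$, let $F_j$ satisfy (F), and let $(u_j^{(0)},m_j^{(0)})$ be a static solution of the $j$th system. Assume that*

$$
F_1(m_1^{(0)})=F_2(m_2^{(0)}),\qquad F_1'(m_1^{(0)})=F_2'(m_2^{(0)})=0 .
$$

*If $\mathcal N_{F_1,H_1}(g)$ and $\mathcal N_{F_2,H_2}(g)$ are defined and equal on $\mathcal A$ for every $g\in C^{2+\alpha}(\mathbb T^n)$, then $\kappa_1=\kappa_2$. If the costs are local, then also $F_1=F_2$.*

*Proof.* **Step 1: the static states agree.** Let $(u,m)$ solve the second system with $m_0=m_1^{(0)}$ and $g=u_1^{(0)}$. The measurement gives $m(T)=m(0)$ and $u(0)=u(T)+\gamma_1T$.

Compare this solution with the quasi-static solution of the second system. In Lemma 5.1 we have $\Lambda(0)=\Lambda(T)$, so $\nabla u=\nabla u_2^{(0)}$. At $t=T$ this shows that $u_1^{(0)}-u_2^{(0)}$ is constant, and we may take the constant to be zero.

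Thus $m$ solves the Fokker–Planck equation with the fixed drift $\kappa_2\nabla u_2^{(0)}$, and $m(T)=m(0)$. Lemma 3.2 gives $m_1^{(0)}=m_2^{(0)}$. By uniqueness, $(u,m)$ is the quasi-static solution, so $\gamma_1=\gamma_2$.

Write $(u^{(0)},m^{(0)})$ for the common state. Subtracting the equations (5.2) gives

$$
(\kappa_1-\kappa_2)|\nabla u^{(0)}|^2=0. \tag{5.8}
$$

Hence $b=\kappa_j\nabla u^{(0)}$ does not depend on $j$. Let $P_t$ be its semigroup.

**Step 2: vary the terminal cost.** Take $m_0=m^{(0)}$ and $g=u^{(0)}+\varepsilon h$ with $h\in C^{2+\alpha}$. Since $F_j'(m^{(0)})=0$, (5.3) gives $v(t)=P_{T-t}h$ for both systems. The data give $\rho_1(T)=\rho_2(T)$. Subtracting the identities (5.4), we find

$$
\int_0^Tq(t)\,dt=0,\qquad q(t)=\int a\,|\nabla P_th|^2\,dx,\qquad a=(\kappa_1-\kappa_2)m^{(0)} .
$$

Replacing $h$ by $P_sh$ gives $\int_s^{s+T}q=0$. Lemmas 3.1 and 3.2 yield $\int a|\nabla h|^2=0$.

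For smooth $\phi$, add this identity for $h=\phi\cos2\pi kx_1$ and $h=\phi\sin2\pi kx_1$:

$$
\int a\big(|\nabla\phi|^2+4\pi^2k^2\phi^2\big)\,dx=0\qquad\text{for all }k\in\mathbb N .
$$

Thus $\int a\phi^2=0$ for all $\phi$, and $\kappa_1=\kappa_2$. For local costs, Theorem 5.4 now applies. ∎

**Remark 5.6.** One terminal cost cannot determine $\kappa$ in general: if $F=0$ and $G=0$, then $u=0$ and $m$ solves the heat equation for every $\kappa$. If $\{\nabla u_1^{(0)}\ne0\}$ is dense, which is the nondegeneracy condition of [2], then (5.8) shows that the single terminal cost $u_1^{(0)}$ suffices.

## 6. The inverse boundary problem for the Master Equation

Let $\Omega$ be a smooth bounded domain with boundary $\Sigma$, and let $H=\frac12|p|^2$. Define $\mathcal O$ and (F) with $\overline\Omega$ in place of $\mathbb T^n$. Consider (5.1) on $[t_0,T]\times\overline\Omega$ with $m(t_0)=m_0$ and $\partial_\nu u=\partial_\nu m=0$ on $\Sigma$. Lemma 5.1 holds with the same proof. Set $U^G(t_0,x,m_0)=u(t_0,x)$.

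We use the monotone terminal costs $G_\phi(m)=\int\phi\,m\,dx$, $\phi\in C_c^\infty(\Omega)$, which also appear in [1]. Extracting the terminal density and then examining the short-time response is the strategy of [2].

**Theorem 6.1.** *Let $F_1,F_2$ satisfy (F). Suppose that*

$$
U_1^{G_\phi}(t_0,\cdot,m_0)=U_2^{G_\phi}(t_0,\cdot,m_0)\quad\text{on }\Sigma
$$

*for all $\phi\in C_c^\infty(\Omega)$ and all $(t_0,m_0)$ for which both sides are defined. Then $F_1=F_2$ on $\overline\Omega\times\mathcal O$. Moreover, any static solutions of the two Neumann systems satisfy $(\nabla u_1^{(0)},m_1^{(0)})=(\nabla u_2^{(0)},m_2^{(0)})$.*

*Proof.* Fix a smooth $m_0\in\mathcal O$ with $\partial_\nu m_0=0$. Shift the time interval to $[0,\tau]$, where $\tau=T-t_0$ is small, and first take $G=0$.

Let $e^{t\Delta}$ now denote the Neumann heat semigroup. For $t\le1$ and $r\in\{1,\infty\}$ it satisfies $\|\nabla e^{t\Delta}\|_{L^r\to L^r}\le Ct^{-1/2}$ [16, Lemma 1.3]. The operator $e^{t\Delta}\operatorname{div}$, defined by duality, obeys the same bound on $L^\infty$. On a fixed small ball about $(0,m_0)$, the map $K$ in (5.5) therefore has size and Lipschitz constant $O(\sqrt\tau)$.

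The contraction principle gives solutions $(u_j,m_j)$, which are classical by the Hölder and Schauder estimates for the Neumann problem [14]. As $\tau\to0$, (5.5) gives, uniformly on $[0,\tau]\times\overline\Omega$,

$$
\nabla u_j=O(\sqrt\tau),\qquad m_j=m_0+o(1),\qquad u_j(t)=(\tau-t)F_j(m_0)+o(\tau). \tag{6.1}
$$

In particular, the data for $\phi=0$ show that $d=F_1(m_0)-F_2(m_0)$ vanishes on $\Sigma$.

Replacing $G=0$ by $G_\phi$ leaves $m_j$ unchanged and adds the constant $\int\phi\,m_j(\tau)$ to $u_j$. The boundary data therefore give $m_1(\tau)=m_2(\tau)$.

Take a smooth $\psi_0$ with $\partial_\nu\psi_0=0$ and put $\psi(t)=e^{(\tau-t)\Delta}\psi_0$. Testing the equation for $m_j$ with $\psi$ gives

$$
\int\psi_0\,m_j(\tau)-\int\psi(0)\,m_0=\int_0^\tau\!\!\int u_j\operatorname{div}(m_j\nabla\psi)\,dx\,dt. \tag{6.2}
$$

The left side does not depend on $j$. To evaluate the right side, use the energy estimate for the heat equation:

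$$
\|\nabla(m_j-e^{t\Delta}m_0)\|_{L^2((0,\tau)\times\Omega)}\le\|m_j\nabla u_j\|_{L^2((0,\tau)\times\Omega)}=O(\tau).
$$

Consequently $\tau^{-1}\int_0^\tau\|m_j-m_0\|_{H^1}^2\,dt\to0$. Also $\sup_t\|\psi(t)-\psi_0\|_{H^2}\to0$. Subtract the identities (6.2), divide by $\tau^2$, and use (6.1). In the limit,

$$
\int d\,\operatorname{div}(m_0\nabla\psi_0)\,dx=0 .
$$

By solvability of the elliptic Neumann problem, $\operatorname{div}(m_0\nabla\psi_0)$ can be any smooth function of mean zero. Hence $d$ is constant. It vanishes on $\Sigma$, so $d=0$. The chosen densities $m_0$ are dense in $\mathcal O$, and therefore $F_1=F_2$.

The two quasi-static pairs now solve the same equations, and their function $\Lambda$ is constant. Lemma 5.1 gives $\nabla u_1^{(0)}=\nabla u_2^{(0)}$. Finally, the stationary Neumann equation gives $m_j^{(0)}=e^{-u_j^{(0)}}/\int e^{-u_j^{(0)}}$, so the densities agree as well. ∎

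This contains [1, Theorem 6.4], without its assumptions of locality, analyticity and vanishing first derivative.

## References

1. H. Liu, J. Qian and S. Zhang, *Inverse problems for infinite-dimensional transport PDEs on Wasserstein space*, arXiv:2512.06871, original version, December 2025.
2. H. Liu, J. Qian and S. Zhang, revised version of [1], arXiv:2512.06871; see its Sections 1 and 2.2.
3. J.-M. Lasry and P.-L. Lions, *Mean field games*, Jpn. J. Math. 2 (2007), 229–260.
4. M. Huang, R. P. Malhamé and P. E. Caines, *Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle*, Commun. Inf. Syst. 6 (2006).
5. P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions, *The Master Equation and the Convergence Problem in Mean Field Games*, Princeton University Press, 2019.
6. H. Liu, C. Mou and S. Zhang, *Inverse problems for mean field games*, arXiv:2205.11350.
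7. K. Ren, N. Soedjak, K. Wang and H. Zhai, *Reconstructing a state-independent cost function in a mean-field game model*, arXiv:2402.09297.
8. H. Liu, C. W. K. Lo and S. Zhang, *Decoding a mean field game by the Cauchy data around its unknown stationary states*, arXiv:2405.18943.
9. K. Ren, *An excursion into inverse problems for nonlinear PDEs*, arXiv:2612.44036.
10. P. Cardaliaguet, J.-M. Lasry, P.-L. Lions and A. Porretta, *Long time average of mean field games*, Netw. Heterog. Media 7 (2012), 279–301.
11. L. C. Evans, *Weak Convergence Methods for Nonlinear Partial Differential Equations*, American Mathematical Society, 1990.
12. A. Briani and P. Cardaliaguet, *Stable solutions in potential mean field game systems*, arXiv:1612.01877.
13. J. Berry, O. Ley and F. J. Silva, *Approximation and perturbations of stable solutions to a stationary mean field game system*, arXiv:2402.16377.
14. O. A. Ladyženskaja, V. A. Solonnikov and N. N. Ural'ceva, *Linear and Quasi-linear Equations of Parabolic Type*, American Mathematical Society, 1968.
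15. A. Friedman, *Partial Differential Equations of Parabolic Type*, Prentice-Hall, 1964.
16. M. Winkler, *Aggregation vs. global diffusive behavior in the higher-dimensional Keller–Segel model*, J. Differential Equations 248 (2010), 2889–2905.
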